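# The Price of Correlation After End-to-End Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimizer that is given a single scenario, or a distribution with independent coordinates, cannot see correlations. End-to-end learning tries to compensate by distorting the forecast until the optimizer makes a good decision. This is known to succeed on some problems and to fail on others. We determine how well it can do on stochastic planning problems with $d$ correlated Boolean demands, where resources bought late cost a fixed multiple of their early price. When clients share resources, as in Steiner network design, the worst-case ratio to the stochastic optimum is $\Theta(\sqrt d)$ for the best point forecast and $\Theta(d^{1/3})$ for the best independent forecast. Polynomially many learned scenarios do no better in the worst case. When clients consume resources, as in minimum cost flow, the two ratios are $\Theta(d)$ and $\tilde\Theta(\sqrt d)$, while the true marginals can be unboundedly bad. Finally, for convex problems with $m$ shared resources, slightly smoothing the solver brings one point forecast within $O(\log(md))$ of optimal. This can be an exponential improvement over the exact solver.

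## 1 Introduction

Many planning systems pass a demand forecast to an optimizer. For example, a carrier may predict which sites will need service and then reserve network links, knowing that any link it overlooks must be leased later at a premium. Joint distributions are hard both to learn and to optimize over, so the forecast is usually a single demand vector or a separate distribution for each site. The *two-stage* approach trains this forecast to be accurate. The *end-to-end* approach trains it to make the resulting plan cheap (Donti, Amos, and Kolter 2017; Wilder, Dilkina, and Tambe 2019).

Cameron et al. (2022) compared the two approaches in an error-free setting, where data and model capacity are unlimited. They showed that the two-stage approach pays the *price of correlation*. On three examples of Agrawal et al. (2012), they proved that end-to-end learning avoids this price entirely. They also gave a cost table on which it fails. This leaves open how much of the price of correlation end-to-end learning removes on a general planning problem.

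This paper answers the question for two broad classes. In a *covering* problem, one purchase can serve many clients at once. In a *capacity* problem, simultaneous clients may compete for what was bought. The table gives the worst-case ratio to the stochastic optimum.

| Forecast given to the solver | Covering | Capacity |
|---|---|---|
| True marginals, treated as independent | $\Omega(d)$ | unbounded, even for $d=2$ |
| Best point forecast | $\Theta(\sqrt d)$ | $\Theta(d)$ |
| Best independent forecast | $\Theta(d^{1/3})$ | $\Omega(\sqrt d)$ and $O(\sqrt{d\log d})$ |

Our contributions are (1) the upper bounds, which hold for every problem in each class and every correlation structure; (2) the lower bounds, which hold for every forecast of the given form and hence for every architecture and training method; and (3) a way around the lower bound for point forecasts. On convex covering problems, a solver that minimizes an $\ell_p$ norm of its spending, with $p$ slightly above 1, achieves a logarithmic ratio. We give a problem on which the exact solver loses $\Omega(\sqrt d)$ and the smoothed solver loses $O(\log d)$.

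Section 2 reviews earlier work. Section 3 states the bounds in the table, and Section 4 treats smoothing. Section 5 discusses their use and scope, and Section 6 concludes. The appendix contains the proofs.

## 2 Related Work

When the objective is linear in the unknown parameters, their mean is an optimal point forecast (Elmachtoub and Grigas 2022). Beyond that case, research since Cameron et al. (2022) has concentrated on exact optimality. Homem-de-Mello et al. (2024) proved that one scenario suffices for linear programs with fixed recourse and fixed costs, provided the whole right-hand side can be forecast. Our forecasts control only the demands. Schutte et al. (2025) characterized when a deterministic proxy is suboptimal and proposed learning several scenarios. Er and Liu (2025) studied whether a decision-unbiased point forecast exists under right-hand-side uncertainty. We measure how much is lost when no optimal forecast exists. To our knowledge, tight bounds of this kind were not known for either class.

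Our covering model is essentially that of Gupta et al. (2004). Their boosted sampling algorithm solves a deterministic problem on a union of sampled scenarios, which is a point forecast. It gives constant ratios when the deterministic algorithm has strict cost shares, as for undirected Steiner tree. We assume no cost shares. Agrawal et al. (2012) evaluated decisions under the worst distribution with given marginals. Like Cameron et al., we evaluate them under the true distribution.

Several of our tools come from other settings. Dominating a set of demands by one base vector plus coordinate spikes is an idea from robust optimization (Bertsimas and Goyal 2012; Ben-Tal, El Housni, and Goyal 2020). We show how to make an expected-cost solver act on such a set through an independent distribution. Regularization stabilizes covering solutions in online algorithms (Buchbinder, Chen, and Naor 2014). Our hard instance for the exact convex solver is inspired by Feldman's (2016) use of codes to make empirical risk minimization overfit.

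## 3 Characterizing the Gap Between End-to-End and the Stochastic Optimum

We work in the error-free setting. The model can choose its forecast separately for each feature vector, so we fix the features and omit them.

There are $d$ clients and $m$ resources with positive prices $c$. A purchase is a vector $z$ in $\mathcal Z=\mathbb Z_+^m$ or $\mathcal Z=\mathbb R_+^m$. Each demand vector $y$ has a nonempty, closed, upward-closed set $F(y)\subseteq\mathcal Z$ of purchases that *serve* it. The planner buys $z$, observes $y$, and buys whatever is missing at $\sigma>1$ times its price. The recourse cost and the loss under a distribution $Q$ are
$$r(y,z)=\min\{c\cdot w: w\in\mathcal Z,\ z+w\in F(y)\},\qquad \mathcal L_Q(z)=c\cdot z+\sigma\,\mathbb E_{y\sim Q}\,r(y,z).$$
The true distribution $P$ is an arbitrary distribution on $\{0,1\}^d$, and $\mathrm{OPT}=\min_z\mathcal L_P(z)$. We identify a set $S$ of clients with its indicator vector $\mathbf 1_S$.

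**Definition 1 (Covering problem).** Each client $i$ has a nonempty, closed, upward-closed set $K_i\subseteq\mathcal Z$, and $F(S)=\bigcap_{i\in S}K_i$. The problem is *convex* if $\mathcal Z=\mathbb R_+^m$ and every $K_i$ is convex. In that case we also allow demands $y\in\mathbb R_+^d$, with $F(y)=\bigcap_{i:y_i>0}y_iK_i$.

Examples include set cover, uncapacitated facility location, multicut, and directed or undirected Steiner tree and forest. Their usual linear relaxations are convex covering problems.

**Definition 2 (Capacity problem).** Here $\mathcal Z=\mathbb R_+^m$, the set $\{(y,z):y\in\mathbb R_+^d,\ z\in F(y)\}$ is a closed convex cone, and $F(y)$ shrinks as $y$ grows.

Examples include buying arc capacities for single-commodity or multicommodity flows, and stocking components for assembled products.

A *forecast* is a distribution $Q$ over allowed demand vectors, with finite mean. Given $Q$, the solver returns a minimizer $z(Q)$ of $\mathcal L_Q$. A *point forecast* has one atom, and an *independent forecast* has independent coordinates.

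**Definition 3 (Gap).** The gap of a forecast $Q$ is $\mathcal L_P(z(Q))/\mathrm{OPT}$.

The two-stage approach uses the product of the true marginals. The end-to-end approach uses the forecast of smallest gap in its class. All our bounds hold however the solver breaks ties. We first record the baseline.

**Proposition 3.1.** *The two-stage gap can be at least $d/2$ on covering problems. On capacity problems it is unbounded for $d=2$.*

One simple fact lets a forecast steer the solver.

**Lemma 3.2.** *If $Q(\{y\})>1/\sigma$, then $z(Q)$ serves $y$. In particular, a point forecast $y$ yields a cheapest element of $F(y)$.*

Our first main result covers all covering problems, including integer ones.

**Theorem 3.3.** *For every covering problem and every $P$, there is*

1. *a point forecast with gap at most $1+\sqrt d$;*
2. *an independent forecast with gap at most $2+3d^{1/3}$; and*
3. *a forecast with at most $d+1$ atoms and gap at most $2+3d^{1/3}$.*

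The forecast declares a *core* of clients to be certain. A scenario with many clients outside the core is already expensive for the optimal plan, so it can be ignored. The remaining scenarios are forecast at a reduced rate, so that their clients typically appear one at a time. The exponent $1/3$ balances the cost of the core, the ignored scenarios, and the reduction in rate.

All three bounds are tight up to constants.

**Theorem 3.4.** *There are directed Steiner tree problems with $d$ terminals on which, respectively,*

1. *every point forecast has gap $\Omega(\sqrt d)$;*
2. *every independent forecast has gap $\Omega(d^{1/3})$; and*
3. *for any fixed integer $C\ge1$, every forecast with at most $d^C$ atoms has gap $\Omega_C(d^{1/3})$.*

In each construction, one main arc is useful in every true scenario. For every forecast, the network also offers a cheaper substitute tailored to that forecast, so the solver never buys the main arc.

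We turn to capacity problems, where a forecast can exaggerate the size of a demand as well as its probability.

**Theorem 3.5.** *For every capacity problem and every $P$, there is a point forecast with gap at most $d$, and an independent forecast with gap $O(\sqrt{d\log(2d)})$. Each coordinate of the latter takes at most two values.*

The key idea is convexity. Capacity that can deliver $s$ units to any one client can also deliver one unit to any $s$ clients. Rare independent spikes can therefore stand in for correlated groups.

**Theorem 3.6.** *There are capacity problems with $O(d)$ resources on which, respectively,*

1. *every point forecast has gap at least $d/2$;*
2. *every independent forecast supported on $\{0,1\}^d$ has gap $\Omega(d/\log d)$; and*
3. *every independent forecast, with arbitrary marginals, has gap $\Omega(\sqrt d)$.*

*The first two are single-source minimum cost flow problems on trees.*

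Cameron et al. proved that learned Boolean marginals are optimal for flow through a single hub. Part 2 shows that a second level of hubs makes their gap nearly linear. Approaching $\sqrt d$ requires forecasting demand values that never occur.

## 4 Narrowing the Gap with a Smoothed Solver

In Theorem 3.4 the solver overfits: it gives up a widely useful resource for a small saving on the forecast. This suggests regularizing it. For a convex covering problem, let $p=1+1/\ln(3md)$ and define
$$z_{\rm sm}(y)=\arg\min_{z\in F(y)}\big\|(c_ez_e)_{e=1}^m\big\|_p .$$
This is a deterministic convex program that does not depend on $P$ or $\sigma$. Its objective is within a factor $\mathrm e$ of the true cost.

**Theorem 4.1.** *For every convex covering problem and every purchase $z^*$, there is a point forecast $y$ such that $z=z_{\rm sm}(y)$ satisfies*
$$c\cdot z\le 61\,c\cdot z^*,\qquad r(S,z)\le110\ln(3md)\,r(S,z^*)\quad\text{for every }S\subseteq[d].$$
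*Hence, for every $P$, some point forecast has gap at most $110\ln(3md)$ under the smoothed solver.*

The guarantee holds scenario by scenario, so it also applies to worst-case cost and to conditional value at risk. The proof chooses a core to which no scenario adds much smoothed cost. Curvature then shows that each scenario can be served by a small addition to a constant multiple of the core's solution.

The exact solver has no such guarantee.

**Theorem 4.2.** *There are convex covering problems with $m=O(d\log d)$ on which every point forecast in $\mathbb R_+^d$ has gap $\Omega(\sqrt d)$ under the exact solver, while some point forecast has gap $O(\log d)$ under the smoothed solver.*

## 5 Shared and Consumed Resources in Applications

The results point to different remedies for the two classes. When resources are shared, a point forecast can be adequate even if the exact solver makes poor use of it. Smoothing is commonly added to obtain gradients and then removed at test time, as in the experiments of Cameron et al. Theorems 4.1 and 4.2 give a reason to keep a suitable regularizer in the deployed solver. When resources are consumed, the difficulty can lie in the forecast itself: the hard instances of Theorem 3.6 leave the solver no routing choices. There it helps to learn demand sizes along with probabilities.

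The results have several limits. The upper bounds show that good forecasts exist, and do not show that gradient descent finds them. The networks in Theorem 3.4 have exponentially many arcs, so smaller networks may admit better bounds. The instance in Theorem 4.2 is convex but is not given as a linear program.

We also use a common inflation factor $\sigma$. Some restriction on prices is unavoidable for point forecasts. Suppose one client appears with probability $\epsilon$ and needs two arcs in series, with early prices $1,\epsilon$ and late prices $2,1/\epsilon$. Buying only the second arc early costs $3\epsilon$ in expectation. Every point forecast $y\ge0$ costs at least $y+(1-y)_+\ge1$.

## 6 Conclusions

We determined the worst-case exponent of the gap that remains after end-to-end learning, for point and independent forecasts on both covering and capacity problems. We also showed that smoothing the solver can reduce a polynomial gap to a logarithmic one. It remains open whether the $\sqrt{\log d}$ factor in Theorem 3.5 is necessary, and what the right exponent is for single-source flows with arbitrary independent marginals.

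## Appendix

The following facts come directly from the definitions. The function $r$ is nondecreasing in $y$ and nonincreasing in $z$. In covering problems, $r(S\cup T,z)\le r(S,z)+r(T,z)$. In capacity problems, $r$ is jointly subadditive and positively homogeneous in $(y,z)$, and hence convex.

For the upper bounds, fix an optimal $z^*$ and write
$$a=c\cdot z^*,\qquad \rho(S)=r(S,z^*),\qquad b=\sigma\,\mathbb E_P\,\rho(S).$$
If $a=0$, the zero forecast returns $z^*$. Otherwise we scale prices so that $\mathrm{OPT}=a+b=1$, which gives $ab\le1/4$. Since the recourse can always buy $z^*$,
$$r(S,z)\le r(S,0)\le a+\rho(S)\qquad\text{for all }z. \tag{1}$$
In particular, the zero forecast has gap at most $\sigma$. When constructing forecasts with several atoms, we may therefore assume $\sigma>2$.

Several lower bounds have one resource for each set $A$ in some family, with $F(y)=\{z:z_A\ge y(A)\text{ for all }A\}$ and $y(A)=\sum_{i\in A}y_i$. The solver then minimizes $z_A+\sigma\mathbb E_Q(y(A)-z_A)_+$ separately for each $A$. The one-sided derivatives give
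$$\Pr_Q[y(A)>z_A]\le1/\sigma\le\Pr_Q[y(A)\ge z_A]. \tag{2}$$

Free arcs in our networks are always available and are not counted as resources. We construct lower bounds for convenient values of $d$. Other values follow by adding clients who need nothing.

### Proof of Proposition 3.1

For covering, let one resource of price 1 serve all clients, and take $\sigma=2$. All clients appear together with probability $1/d$, and otherwise none appears. Then $\mathrm{OPT}\le2/d$. Under the product of the marginals, some client appears with probability more than $1/2$, so the solver buys the resource and pays 1.

For capacity, take one resource of price 1 with the constraint $z\ge y_1+y_2$. Both clients appear with probability $\epsilon<1$, and otherwise neither does. Let $\sigma=\epsilon^{-3/2}$. Since $\epsilon^2<1/\sigma$, (2) gives $z\le1$. The loss is at least $\sigma\epsilon=\epsilon^{-1/2}$, while $\mathrm{OPT}\le2$. ∎

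### Proof of Lemma 3.2

Suppose an optimal recourse $w$ for $y$ has $c\cdot w>0$. Replacing $z$ by $z+w$ adds $c\cdot w$ to the early cost and saves at least $\sigma Q(\{y\})\,c\cdot w>c\cdot w$. This contradicts optimality. ∎

### Proof of Theorem 3.3

For $\theta>0$, let the core $D$ maximize $\theta|D|-\rho(D)$. Comparing $D$ with $\emptyset$ and with $D\cup S$ gives
$$\rho(D)\le\theta d,\qquad \theta|S\setminus D|\le\rho(D\cup S)-\rho(D)\le\rho(S). \tag{3}$$

**Part 1.** Forecast $D$. The solution $z$ serves $D$ and costs at most $a+\theta d$. If $S\not\subseteq D$, then $\rho(S)\ge\theta$, so (1) gives $r(S,z)\le(1+a/\theta)\rho(S)$. Thus
$$\mathcal L_P(z)\le a+\theta d+b+\frac{ab}\theta\le1+\theta d+\frac1{4\theta}.$$
Take $\theta=1/(2\sqrt d)$.

**Parts 2 and 3.** Fix $s>0$, and call $S$ *small* if $|S\setminus D|\le s$. For $i\notin D$, set
$$\pi_i=\Pr_P[S\text{ is small and }i\in S],\qquad q_i=\frac{\pi_i}{2s}.$$
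Then $\sum_iq_i\le1/2$. Let $Q$ be the law of $D\cup T$, where $T$ contains each $i\notin D$ with probability $q_i$. These events are independent for Part 2 and mutually exclusive for Part 3. In both cases,
$$\Pr[T=\emptyset]\ge\tfrac12,\qquad \Pr[T=\{i\}]\ge\tfrac12q_i. \tag{4}$$
By Lemma 3.2, $z=z(Q)$ serves $D$. Subadditivity and monotonicity of $\rho$ give
$$\sigma\mathbb E\rho(T)\le\frac\sigma{2s}\,\mathbb E_P\Big[\mathbf 1\{S\text{ small}\}\sum_{i\in S\setminus D}\rho(\{i\})\Big]\le\frac b2 .$$

We compare $z$ with two other purchases under $Q$. The first is $z^*$ together with its recourse for $D$, which gives
$$c\cdot z\le\mathcal L_Q(z)\le a+\theta d+b/2\le1+\theta d.$$
The second is $z+z^*$. It serves $D$, so its recourse cost on $D\cup T$ is at most $\rho(T)$. Cancelling $c\cdot z$ in $\mathcal L_Q(z)\le\mathcal L_Q(z+z^*)$ gives
$$\sigma\,\mathbb E\,r(D\cup T,z)\le a+b/2\le1.$$
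By (4), this implies $\sigma\sum_i\pi_i\,r(\{i\},z)\le4s$. Since $r(S,z)\le\sum_{i\in S\setminus D}r(\{i\},z)$, small scenarios contribute at most $4s$ to $\mathcal L_P(z)$.

Every other scenario has $\rho(S)>\theta s$ by (3). By (1), these contribute at most $b+ab/(\theta s)$. Altogether,
$$\mathcal L_P(z)\le2+\theta d+4s+\frac1{4\theta s}.$$
Take $\theta=d^{-2/3}$ and $s=d^{1/3}/4$. ∎

### Proof of Theorem 3.4

A client is served if it can be reached from the root by purchased and free arcs. Throughout, $\sigma=n\ge2$.

**Part 2.** There are $n^2$ disjoint groups of $n$ clients, so $d=n^3$. Under $P$, one uniformly random group appears. Each group $g$ has a vertex with free arcs to its clients. The other arcs are:

- a *main arc* of price 4 from the root to a hub, and an arc of price $1/n$ from that hub to each group vertex;
- an arc of price 1 from the root to a second hub, and a *leaf arc* of price $1/n$ from that hub to each client;
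- for each set $J$ of groups, a *package arc* of price $1+|J|/n$ from the root to a vertex with free arcs to the groups in $J$.

Buying the main arc shows that $\mathrm{OPT}\le5$.

Attribute $1/n$ to group $g$ for its arc from the first hub, for each of its leaf arcs, and for each package containing it. No arc is attributed more than its price, and every path to a client of $g$ uses an arc attributed to $g$.

Fix an independent forecast with marginals $q_i$. Let $\alpha_g$ be the probability that some client of $g$ appears, and let $B=\sum_g\min\{1/n,\alpha_g\}$. For each group, a purchase either pays $1/n$ early or pays $\sigma/n=1$ whenever some client of the group appears. Hence every purchase containing the main arc has $\mathcal L_Q\ge4+B$.

Consider instead buying the arc to the second hub and the package for $J=\{g:\alpha_g>1/n\}$, with leaf arcs as recourse. For $g\notin J$,
$$\sum_{i\in g}q_i\le-\ln(1-\alpha_g)\le\alpha_g+\alpha_g^2\le\alpha_g+n^{-2}.$$
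This purchase has $\mathcal L_Q\le3+B$, so $z(Q)$ omits the main arc.

Suppose $z(Q)$ contains arcs attributed to exactly $t$ groups. It costs at least $t/n$. Serving any other group requires buying the main arc, a package, or all $n$ of its leaf arcs, which costs at least 1. Therefore
$$\mathcal L_P(z(Q))\ge t/n+n(1-t/n^2)=n,$$
and the gap is at least $d^{1/3}/5$.

**Part 1.** Use the same network with one client per group and without the second hub, so $d=n^2$. For a point forecast, each $\alpha_g$ is 0 or 1, and one package achieves $\mathcal L_Q=1+B$. The main arc is again omitted, and the same calculation gives a gap of at least $\sqrt d/5$.

**Part 3.** We use a polynomial design (Nisan and Wigderson 1994). Let $h=2C+3$, let $n$ be large, and choose a prime $\ell\in[8n^2,16n^2]$. Fix $X\subseteq\mathbb F_\ell$ of size $s=2hn$. The clients are $X\times\mathbb F_\ell$, so $d=\Theta_C(n^3)$.

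Let $\mathcal A$ consist of the graphs over $X$ of the polynomials of degree less than $h$. Distinct members share fewer than $h$ clients, and each client lies in a $1/\ell$ fraction of the members. With $k=d^C$, we have $|\mathcal A|=\ell^h\ge4nkd$ for large $n$. Let $P$ be uniform on $\mathcal A$.

Each $A\in\mathcal A$ has a *set arc* of price $1/n$ whose head has free arcs to the clients in $A$. A main arc of price 2 leads from the root to a hub with free arcs to the tails of all set arcs. For each subfamily of at most $kd$ members, a root arc of price 1 leads to a hub with free arcs to the tails of that subfamily only. Buying the main arc shows that $\mathrm{OPT}\le3$.

Let $Q$ have at most $k$ atoms. Given a purchase containing the main arc, fix an optimal recourse and one path per client in each atom. These paths use at most $kd$ set arcs. Replacing the main arc by the root arc for that subfamily saves 1. Thus $z=z(Q)$ omits the main arc.

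If $c\cdot z>n$, we are done. Otherwise, the hubs bought in $z$ reach at most $nkd\le|\mathcal A|/4$ members. The set arcs in $z$ cover a set $W$ of at most $n^2s$ clients, so $\mathbb E_P|A\cap W|\le s/8$. By Markov's inequality, with probability at least $1/2$ the scenario $A$ is reached by no purchased hub and has at least $s/2=hn$ clients outside $W$.

For such an $A$, the recourse either buys a root arc or serves those $hn$ clients through new set arcs other than that of $A$. The latter needs at least $n$ arcs. Either option costs at least 1, so $\mathcal L_P(z)\ge n/2$ and the gap is at least $n/6$. ∎

### Proof of Theorem 3.5

**Point forecasts.** Let $\mu_i=\Pr_P[i\in S]$, and forecast $D=\{i:\mu_i\ge1/\sigma\}$. The solution serves $D$, and the recourse can serve each other client separately. By subadditivity, the loss is at most
$$\sum_i\min\{1,\sigma\mu_i\}\,r(\{i\},0).$$
By (1), each term is at most $a+\sigma\mu_i\rho(\{i\})\le a+b=1$.

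**Independent forecasts.** Call $S$ *good* if $\rho(S)\le1$. By (1), the other scenarios contribute at most $2b\le2$ to the loss of any purchase, and every good $S$ has $r(S,0)\le2$.

Fix $s>0$. Starting from $D=\emptyset$, add a good set $S$ to $D$ whenever $|S\setminus D|>s$. There are at most $d/s$ additions. At the end, $r(D,0)\le2d/s$ and every good $S$ has $|S\setminus D|\le s$. For $i\notin D$, set
$$\pi_i=\Pr_P[S\text{ is good and }i\in S],\qquad q_i=\min\Big\{\frac{\pi_i}{2s},\frac3\sigma\Big\}.$$
Then $\Lambda=\sum_iq_i\le\min\{1/2,\,3d/\sigma\}$. Let $T$ contain each $i\notin D$ independently with probability $q_i$, and let $Q$ be the law of $\mathbf 1_D+s\mathbf 1_T$. Inequalities (4) hold again.

Write $z=z(Q)$ and $r_i=r(\mathbf 1_D+s\mathbf 1_{\{i\}},z)$. By Lemma 3.2, $z$ serves $D$, and $r_i=0$ whenever $q_i=3/\sigma$. For good $S$, the vector $\mathbf 1_{D\cup S}$ is a convex combination that puts weight $1/s$ on $\mathbf 1_D+s\mathbf 1_{\{i\}}$ for each $i\in S\setminus D$, and the remaining weight on $\mathbf 1_D$. Hence $r(S,z)\le\frac1s\sum_{i\in S\setminus D}r_i$, and
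$$\mathbb E_P\big[\mathbf 1\{S\text{ good}\}\,r(S,z)\big]\le\sum_i\frac{\pi_i}sr_i=2\sum_iq_ir_i\le4\,\mathbb E_Q\,r(y,z).$$
It follows that $\mathcal L_P(z)\le4\mathcal L_Q(z)+2$.

To bound $\mathcal L_Q(z)$, let $k=\lceil\log_2(3d)\rceil$. Consider buying a cheapest solution for $D$ together with $ksz^*$. This costs at most $2d/s+ks$. On seeing $T$, buy $(|T|-k)_+\,sz^*$ more, so that each spike has its own copy of $sz^*$. The recourse cost is at most
$$s\sum_{i\in T}\rho(\{i\})+s(|T|-k)_+ .$$
As in the proof of Theorem 3.3, $\sigma\sum_iq_i\rho(\{i\})\le b/2$. By independence,
$$\sigma\,\mathbb E(|T|-k)_+\le\sigma\,\mathbb E\binom{|T|}{k+1}\le\sigma\Lambda^{k+1}\le3d\,2^{-k}\le1.$$
Thus $\mathcal L_Q(z)\le2d/s+(k+2)s$. Taking $s=\sqrt{2d/(k+2)}$ gives a gap of at most $2+8\sqrt{2d(k+2)}$. ∎

### Proof of Theorem 3.6

For the first two parts, a trunk arc of unit price 1 leaves the source and feeds $N$ branch arcs of unit price $1/N$. Each branch supplies its own group of $s$ clients. Under $P$, one uniformly random group appears. Take $\sigma=N^2$. Buying $s$ units of every arc gives $\mathrm{OPT}\le2s$.

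**Part 1.** Let $s=1$ and $N=d\ge2$. A point forecast $y$ buys $\sum_iy_i$ units of trunk and $y_i$ units of branch $i$. Its loss is at least $\sum_iy_i+\sum_i(1-y_i)_+\ge d$.

**Part 2.** Let $N=2^j$ and $s=8j$ with $j\ge3$, so $N=\Omega(d/\log d)$. If at least half the branches get capacity below $s/2$, the loss is at least $\sigma\cdot\frac12\cdot\frac s{2N}=Ns/4$.

Otherwise, by (2), at least half the groups have $\Pr_Q[y(g)\ge s/2]\ge1/\sigma$. For such a group, independence of the Boolean coordinates gives
$$2^{2j}=2^{s/2}/\sigma\le\mathbb E\,2^{y(g)}\le\exp(\mathbb E\,y(g)),$$
so $\mathbb E\,y(g)\ge s/6$. The total demand therefore has mean $M\ge Ns/12\ge16$ and variance at most $M$. By Chebyshev's inequality it exceeds $M/2$ with probability at least $3/4$, so (2) forces a trunk capacity of at least $Ns/24$. In both cases the gap is at least $N/48$.

**Part 3.** Let $n>32$ be prime, let the clients be $\mathbb F_n^2$, and take $\sigma=n^2$. There is a resource for each of the $n$ *rows* $\{x\}\times\mathbb F_n$ and each of the $n^2$ *bands*
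$$\{(x,\alpha x+\beta+j):x\in\mathbb F_n,\ 0\le j<32\},\qquad\alpha,\beta\in\mathbb F_n.$$
Each resource $A$ has price $n^{-2}$ and constraint $z_A\ge y(A)$. Under $P$, one uniformly random row appears. Buying $n$ units per row and 32 per band gives $\mathrm{OPT}\le33$.

Fix an independent forecast. If at least half the rows get capacity below $n/2$, the loss is at least $n/4$. So assume, by (2), that at least half the rows $R$ satisfy $\Pr_Q[y(R)\ge n/2]\ge1/\sigma$. We show that half the bands get capacity above $h=n/16$. This costs at least $n/32$ and completes the proof.

Let $\lambda=\ln\sigma/(4h)$ and $\bar y_i=\min\{y_i,h\}$. Define nonnegative weights
$$u_i=2\sigma\Pr_Q[y_i>h],\qquad v_i=\frac2{\ln\sigma}\ln\mathbb E_Q\exp(\lambda\bar y_i).$$
Each of the rows above has $u(R)\ge1$ or $v(R)\ge1$. Indeed, if $u(R)<1$, then $\Pr[\bar y(R)\ge n/2]\ge1/(2\sigma)$. This gives $\mathbb E\exp(\lambda\bar y(R))\ge\sigma/2\ge\sqrt\sigma$, and independence gives $v(R)\ge1$.

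So one of the two weight vectors has sum at least 1 on at least $n/4$ rows. Scale it down to have sum exactly 1 on those rows and 0 elsewhere. For a uniformly random band, the contributions of these rows are pairwise independent, lie in $[0,1]$, and have mean $32/n$. Their sum has mean at least 8 and variance at most its mean. By Chebyshev's inequality, at least half the bands $B$ have $u(B)\ge4$ or $v(B)\ge4$.

Suppose such a band has $z_B\le h$. By (2), $\Pr[y(B)>h]\le1/\sigma$. If $u(B)\ge4$, then some $y_i$ in $B$ exceeds $h$ with probability at least $1-\exp(-2/\sigma)>1/\sigma$, a contradiction.

If $v(B)\ge4$, then $Y=\bar y(B)$ satisfies $\mathbb E\exp(\lambda Y)\ge\sigma^2$. We apply the stopping argument of Hoffmann-Jørgensen (1974). Reveal the summands until their sum first exceeds $h$. This happens with probability at most $1/\sigma$, and the sum is then at most $2h$. Given the stopping index, the remaining sum is independent of the past and stochastically at most $Y$. By induction, $\Pr[Y>2hj]\le\sigma^{-j}$ for all integers $j\ge0$. Since $\exp(2h\lambda)=\sqrt\sigma$,
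$$\mathbb E\exp(\lambda Y)\le\sum_{j\ge0}\sigma^{(j+1)/2}\sigma^{-j}\le2\sqrt\sigma<\sigma^2,$$
again a contradiction. ∎

### Proof of Theorem 4.1

If $z^*=0$, forecast zero. Otherwise, scale prices so that $a=c\cdot z^*=1$, and measure each resource by the money spent on it. Cost is then the $\ell_1$ norm. Let $\eta=p-1=1/\ln(3md)<1$, keep the notation $\rho(S)=r(S,z^*)$, and define
$$N(D)=\|z_{\rm sm}(\mathbf 1_D)\|_p .$$
The function $N$ is nondecreasing, and $N(D)\le1+\rho(D)$ by (1).

Choose $D$ to maximize $N(D)+|D|/d-2\rho(D)$. Comparison with $\emptyset$ gives $\rho(D)\le2$, and hence $N(D)\le3$. Comparison with $D\cup S$ gives
$$N(D\cup S)-N(D)+|S\setminus D|/d\le2\rho(S). \tag{5}$$
Let $x=z_{\rm sm}(\mathbf 1_D)$, and forecast $y=\mathrm e^2\mathbf 1_D$. By homogeneity the solver returns $z=\mathrm e^2x$. Hölder's inequality gives $\|z\|_1\le\mathrm e^2m^\eta N(D)\le3\mathrm e^3<61$.

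Now fix $S$ and write $\delta=\rho(S)$. If $S\subseteq D$, no recourse is needed. If $\delta\ge1$, then $r(S,z)\le2\delta$ by (1). In the remaining case, (5) gives $\delta\ge1/(2d)$ and $N(D\cup S)\le5$.

Let $x'=z_{\rm sm}(\mathbf 1_{D\cup S})$. Since $x'\in F(D)$, first-order optimality of $x$ gives $\sum_ex_e^\eta(x'_e-x_e)\ge0$. Therefore
$$\sum_e\Big[(x'_e)^p-x_e^p-px_e^\eta(x'_e-x_e)\Big]\le N(D\cup S)^p-N(D)^p\le p\,5^\eta\cdot2\delta\le20\delta.$$
Every summand is nonnegative by convexity. On $E=\{e:x'_e>\mathrm e^2x_e\}$, the summand is at least
$$(x'_e)^p\big(1-p\,\mathrm e^{-2\eta}\big)\ge(x'_e)^p\big(1-\mathrm e^{-\eta}\big)\ge\tfrac\eta2(x'_e)^p.$$
Thus $\sum_{e\in E}(x'_e)^p\le40\delta/\eta$.

Buying $x'_e$ for each $e\in E$ raises $z$ to at least $x'$, which serves $S$. With $\tau=1/(3md)$, every $t\ge0$ satisfies $t\le\tau+\tau^{-\eta}t^p=\tau+\mathrm e\,t^p$. Hence
$$r(S,z)\le\sum_{e\in E}x'_e\le\frac1{3d}+\frac{40\,\mathrm e\,\delta}\eta\le110\ln(3md)\,\delta.\qquad∎$$

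### Proof of Theorem 4.2

The upper bound is Theorem 4.1. For the lower bound, let $d=n^2$ and $\sigma=n\ge2$. Under $P$, one uniformly random client appears. All prices are 1. Let $U=\{u\in[0,1]^d:\max_ju_j=1\}$.

**A continuous code.** We construct, for some $M=O(d\log d)$, a continuous map $x:U\to[0,1/M]^{32M}$ with $\|x(u)\|_1=1$ and the following property:

> (∗) If $\|u-u'\|_\infty\ge1/(4n)$, then at least half the mass of $x(u')$ lies outside the support of $x(u)$.

Draw $\omega_1,\dots,\omega_M$ independently and uniformly from $[0,16n]^d$. Let $\Delta$ be the set of $\delta\in[-1,1]^d$ with $\|\delta\|_\infty\ge1/(4n)$. For fixed $\delta\in\Delta$, some term of $\omega_l\cdot\delta$ is uniform on an interval of length at least 4. So $\omega_l\cdot\delta$ lies within $1/8$ of an integer with probability at most $5/16<1/3$. By Hoeffding's inequality, this happens for more than half the indices $l$ with probability at most $\exp(-M/18)$.

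The set $\Delta$ contains an $\ell_\infty$-net of radius $1/(256nd)$ and size $\exp(O(d\log d))$. Moving to the nearest net point changes each inner product by at most $1/16$. By a union bound, we can take $M=O(d\log d)$ and fix the $\omega_l$ so that, for every $\delta\in\Delta$, at least half the inner products are at distance at least $1/16$ from the integers.

Let $\psi_1,\dots,\psi_{32}$ be the piecewise linear partition of unity on $\mathbb R/\mathbb Z$ with equally spaced peaks. Each function is positive on an open arc of length $1/16$. Then $x_{l,t}(u)=\psi_t(\omega_l\cdot u)/M$ has the required properties.

**The problem.** There are three blocks of resources, with $m=32M+2d$ in total. Define
$$v(u)=\Big(x(u),\ \big(\tfrac{u_j}n\big)_{j\le d},\ \big(\tfrac{(1-u_j)^2}{2n^2}\big)_{j\le d}\Big).$$
Put $z\in K_i$ if there is a finitely supported nonnegative measure $\mu$ on $U$, called a *witness*, with $z\ge\int v\,d\mu$ and $\int u_i\,d\mu\ge1$. This set is nonempty, convex, and upward-closed. It is closed by Carathéodory's theorem, since $U$ is compact, $v$ is continuous, and $\mu(U)\le\|z\|_1$.

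Buy $1/M$ of each first-block resource and $1/(2n^2)$ of each third-block resource. This costs $32.5$. Client $i$ then needs only $1/n$ more, with the point mass at $\mathbf 1_{\{i\}}$ as witness. Hence $\mathrm{OPT}\le34$.

**The exact solver.** Write a point forecast as $\lambda u$ with $\lambda\ge0$ and $u\in U$. We claim that the solver returns $\lambda v(u)$. The case $\lambda=0$ is clear, so by homogeneity take $\lambda=1$. The vector $v(u)$ is feasible.

Let $z$ be any feasible purchase, and let $\mu$ be the witness of a client $i$ with $u_i=1$. Then $\mu(U)\ge1$. The $j$th coordinate of $z$ in the second block is at least $u_j/n$, by client $j$'s constraint. It is also at least $\frac1n\int u'_j\,d\mu(u')$. Average these two bounds with weights $1-\theta_j$ and $\theta_j=(1-u_j)/n$, and add the other two blocks:
$$\|z\|_1\ge\sum_j(1-\theta_j)\frac{u_j}n+\int G\,d\mu,\qquad G(u')=1+\frac1{n^2}\sum_j\Big[(1-u_j)u'_j+\frac{(1-u'_j)^2}2\Big].$$
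We have $G(u')=G(u)+\|u'-u\|_2^2/(2n^2)$ and $G(u)>0$. So the right side is uniquely minimized when $\mu$ is the unit mass at $u$, where it equals $\|v(u)\|_1$. A cheapest $z$ therefore has this witness, and so equals $v(u)$.

**Its loss.** Let $z=\lambda v(u)$. If $\lambda\ge n$, or if at least half the clients have $\lambda u_j>1/2$, then $z$ costs at least $n/4$.

Otherwise, consider a client $j$ with $\lambda u_j\le1/2$. Let $w$ be its optimal recourse, and let $\mu$ be a witness for $z+w\in K_j$. Let $V=\{u'\in U:u'_j>u_j+1/(4n)\}$. The first block gives $\mu(U)\le\lambda+\|w\|_1$, and property (∗) gives $\mu(V)\le2\|w\|_1$. With $t=\min\{1,u_j+1/(4n)\}$ we have $t\lambda\le3/4$, so
$$1\le\int u'_j\,d\mu(u')\le t\,\mu(U)+\mu(V)\le\tfrac34+3\|w\|_1.$$
Thus at least half the clients have recourse cost at least $1/12$, and $\mathcal L_P(z)\ge n/24$. Every point forecast has gap at least $\sqrt d/816$. ∎
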